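# A Short Proof and a Correction of the Peng–Xia Theorem on Sum-of-Squared Error Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Peng and Xia state that the continuous relaxation of minimum sum-of-squared error clustering is a concave program whose local minima are exactly the integer assignments in which every point is strictly nearest to its own centroid. We give a short proof of this statement for pairwise distinct data points. It uses no derivatives and no formula for the cost of a reassignment. For repeated points, which Peng and Xia allow, the statement is false. The same proof gives the correct description of the local minima for arbitrary data, and shows that the original condition always describes the strict ones. We also give a short proof that their cutting algorithm, run with no limit on the number of cuts, finds a global minimum in finitely many steps.

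## 1 Introduction.

*Minimum sum-of-squared error clustering* (MSSC) is the problem that the K-means algorithm attempts to solve. Peng and Xia [7] relax its assignment variables, characterize the local minima of the resulting concave program, and use concavity cuts to reach a global minimum. In this paper we derive their results from one elementary identity and a standard rounding step.

We first set up the model, and then describe earlier work and our argument.

### 1.1 Problem description.

The entities $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^d$ are to be divided into $k\le n$ clusters. They need not be distinct unless we say so.

**Objective** For a real $n\times k$ matrix $X=[x_{ij}]$ and a list of centers $C=(\mathbf c_1,\dots,\mathbf c_k)$, put

$$F(X,C)=\sum_{i,j}x_{ij}\|\mathbf a_i-\mathbf c_j\|^2,\qquad N_j(X)=\sum_i x_{ij}.$$

When every $N_j(X)$ is positive, the *centroids* of $X$ are the unique solution $C$ of

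$$\sum_i x_{ij}(\mathbf a_i-\mathbf c_j)=\mathbf 0\qquad(j=1,\dots,k), \tag{1}$$

and the sum-of-squared error is $s(X)=F(X,C)$.

**Continuous relaxation** The program studied in [7] is

$$\min_{X\in P}s(X),\qquad P=\Big\{X\ge 0:\ \sum_j x_{ij}=1\ \text{for all } i,\quad N_j(X)\ge 1\ \text{for all } j\Big\}. \tag{2}$$

We call the integer points of $P$ *partitions*. MSSC is the problem of minimizing $s$ over them. Two partitions are *adjacent* if they differ in the cluster of exactly one entity.

The central result of [7] (Proposition 1 and Lemma 1 there) says that $s$ is concave, and that $X\in P$ with centroids $C$ is a local minimum of (2) if and only if

$$x_{ij}=\begin{cases}1&\text{if }\|\mathbf a_i-\mathbf c_j\|<\|\mathbf a_i-\mathbf c_m\|\text{ for all }m\ne j,\\ 0&\text{otherwise.}\end{cases} \tag{3}$$

### 1.2 Our approach.

In [3], Gordon and Henderson treat the integrality of the global minima of the relaxation. In [10], Selim and Ismail obtain concavity by viewing the objective as a minimum of linear functions, as we do below. Concavity is proved through the Hessian in [7] and [8], and through the quadratic-over-linear function in [9]. The proof of (3) in [7] uses an exact perturbation formula, first and second directional derivatives, and a case analysis.

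The closest later work is that of Li, Metel and Takeda [5], who allow weights and Bregman divergences but omit the constraints $N_j\ge1$. They also develop an exact reassignment formula. They prove that a unique nearest-center assignment with nonempty clusters is locally optimal, and they prove the necessity of uniqueness under the assumption that the centers are distinct. In [2], Cuong, Yao and Yen characterize the local minima with distinct centers for the model whose variables are the centers. They show by subdifferential calculus that a tie at a local minimum can occur only at distance zero. Our condition (L2) is the counterpart of that fact.

Our proof never computes how far a centroid moves or how much the error changes. At a local minimum, any reassignment that is no more expensive for the old centroids must still have those centroids. Subtracting two copies of (1) then settles necessity. Sufficiency follows from the continuity of the centroids.

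The ingredients are classical. Comparing costs at fixed centers underlies Lloyd's algorithm [6], and comparing centroid conditions across a tie is familiar from optimal quantization [4]. The rounding step is the usual alternating-path argument, as in pipage rounding [1]. We prove everything that we use.

In this way we obtain the characterization (3) when the entities, or the centroids of $X$, are pairwise distinct. Some such hypothesis is needed. The standing assumption of [7] is only that there are $k+1$ different points, and under it **a local minimum can be fractional**. For arbitrary data we determine all local minima and show that (3) characterizes the strict ones.

Section 2 contains the proof, together with a procedure that strictly improves any fractional solution when there are at least $k$ different points. Section 3 treats the cutting algorithm for arbitrary data. Section 4 gives the counterexamples.

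Throughout, vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $E_{ij}$ is the $n\times k$ matrix whose only nonzero entry is a 1 in position $(i,j)$.

## 2 Local minima of the continuous relaxation.

If $X$ and $C$ satisfy (1), then expanding the squares gives, for every $C'$,

$$F(X,C')=F(X,C)+\sum_j N_j(X)\,\|\mathbf c'_j-\mathbf c_j\|^2. \tag{4}$$

**Proposition 1** *On the real matrices with positive column sums, $s(X)=\min_C F(X,C)$, and only the centroids attain the minimum. In particular, $s$ is concave there.*

**Proof:** The first claim follows from (4). The second holds because $F$ is linear in $X$. ∎

**Proposition 2** *For every $X\in P$ and every $C$, there is a partition $Y$ with $F(Y,C)\le F(X,C)$.*

**Proof:** Join row $i$ to column $j$ whenever $0<x_{ij}<1$. If this bipartite graph has an edge, it contains a cycle or a path between two leaves. A row is never a leaf, since its sum is 1. A column that is a leaf contains an entry 1, since its sum is at least 1.

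Add $t$ and $-t$ alternately to the entries along the cycle or path. The only row or column sums that change are those of the two leaves, and these columns keep their entry 1. Choose the sign of $t$ so that $F(\cdot,C)$ does not increase, and increase $|t|$ until one of the changing entries reaches 0 or 1. The new matrix lies in $P$ and has fewer fractional entries. Repeat. ∎

**Lemma 1** *Let $X$ be a local minimum of (2) with centroids $C$. If $Y\in P$ and $F(Y,C)\le F(X,C)$, then equality holds and $Y$ has centroids $C$.*

**Proof:** For small $t>0$, the matrix $Z=X+t(Y-X)$ satisfies

$$s(X)\le s(Z)\le F(Z,C)\le F(X,C)=s(X). \tag{5}$$

So $F(Z,C)=s(X)$, and $Z$ has centroids $C$ by Proposition 1. For fixed $C$, both (1) and the equation $F(\cdot,C)=s(X)$ are affine conditions on the matrix. They hold at $X$ and at $Z$, and hence at $Y$. ∎

**Theorem 1** *Let $X\in P$ have centroids $C$, and let $J_i$ be the set of indices $j$ that minimize $\|\mathbf a_i-\mathbf c_j\|$.*

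*(a) $X$ is a local minimum of (2) if and only if*

- *(L1) $x_{ij}>0$ only when $j\in J_i$; and*
- *(L2) whenever $|J_i|\ge2$, we have $\mathbf a_i=\mathbf c_j$ for all $j\in J_i$.*

*(b) Suppose that the entities are pairwise distinct, or that the centroids are. Then $X$ is a local minimum if and only if (3) holds. In particular, such a local minimum is integer.*

*(c) For arbitrary entities, $X$ is a strict local minimum if and only if (3) holds.*

**Proof:** (a) *Necessity.* Take the partition $Y$ of Proposition 2. By Lemma 1, it has centroids $C$, and $F(Y,C)=F(X,C)$. Let entity $i$ lie in cluster $j$ of $Y$. We claim that

$$J_i=\{j\}\quad\text{or}\quad\mathbf a_i=\mathbf c_j. \tag{6}$$

This is clear if $i$ is alone in its cluster. Otherwise, suppose that $m\in J_i$ and $m\ne j$. Moving $i$ to cluster $m$ gives a partition $Y'$ with $F(Y',C)\le F(Y,C)$, so $Y'$ also has centroids $C$ by Lemma 1. The $j$th equations (1) for $Y$ and $Y'$ differ by the single term $\mathbf a_i-\mathbf c_j$, which must therefore vanish. This proves (6).

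Condition (L2) follows from (6), and so does $j\in J_i$. Hence $F(X,C)=F(Y,C)=\sum_i\min_m\|\mathbf a_i-\mathbf c_m\|^2$, which gives (L1).

*Sufficiency.* Let $Z\in P$ have centroids $C'$. Let $Y$ be any 0–1 matrix that assigns each entity to a nearest member of $C'$; empty clusters are allowed. Centroids vary continuously on $P$. So if $Z$ is close enough to $X$, then $y_{ij}=1$ only when $j\in J_i$.

By (L1) and (L2), $Y$ then differs from $X$ only in entries with $\mathbf a_i=\mathbf c_j$. These entries contribute nothing to (1) or to $F(\cdot,C)$. Thus (4) applies to $Y$ and $C$, and

$$s(Z)=F(Z,C')\ge F(Y,C')\ge F(Y,C)=s(X). \tag{7}$$

(b) Condition (3) says that (L1) holds and that every $J_i$ is a singleton. For distinct centroids, (b) is therefore immediate from (a).

Suppose that a local minimum has $\mathbf c_j=\mathbf c_m$ with $j\ne m$. By (L1) and (L2), every entity with positive weight in cluster $j$ or $m$ equals $\mathbf c_j$. These two clusters have total weight at least 2, so two entities coincide. Hence distinct entities force distinct centroids at every local minimum.

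(c) If (3) holds, the only possible $Y$ in (7) is $X$, and the first inequality is strict for $Z\ne X$.

Conversely, at a strict local minimum, (5) forces $Y=X$ in Lemma 1. So $X$ is a partition, by Proposition 2. Its centroids are distinct, since exchanging two columns with the same centroid would give another such $Y$. Now apply (b). ∎

The necessity argument also shows how to improve a fractional solution.

**Corollary 1** *Suppose that there are at least $k$ different points. From any fractional $X\in P$ one can construct a partition with strictly smaller error. In particular, every global minimum of (2) is integer.*

**Proof:** Let $C$ be the centroids of $X$, and round $X$ to $Y$ by Proposition 2. If $Y$ or a partition adjacent to it has error below $s(X)$, we are done. Otherwise, (5) holds for each of these partitions $Z$ that has $F(Z,C)\le F(X,C)$. They therefore satisfy the conclusion of Lemma 1. The necessity proof used nothing more, so $X$ satisfies (L1) and (L2).

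Since $X$ is fractional, two centroids coincide, say $\mathbf c_j=\mathbf c_m$. Hence some entity $\mathbf a_l$ is not a centroid. Move the center $\mathbf c_m$ to $\mathbf a_l$, and assign every entity to a nearest center. No entity is now farther from its nearest center, and $\mathbf a_l$ is strictly closer. So the cost is below $s(X)$.

While a cluster is empty, give it an entity from a cluster that has at least two, and put its center on that entity. This does not raise the cost. ∎

**Remark 1** Rounding is needed in Theorem 1(a) only because of the constraints $N_j\ge1$. They forbid a single transfer of weight out of a column whose sum is exactly 1, a case that the proof in [7] does not treat.

If these constraints are dropped, (a) still holds at every $X$ with positive column sums. For necessity, let $x_{ij}>0$ and $m\in J_i\setminus\{j\}$, and shift half of $x_{ij}$ to $x_{im}$. The argument of Lemma 1 gives $\mathbf a_i=\mathbf c_j$. So (6) holds whenever $x_{ij}>0$, which gives (L1) and (L2). The sufficiency proof is unchanged.

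## 3 The cutting algorithm.

The algorithm of [7] uses Tuy's concavity cuts [11]. We write each cut directly in the assignment variables. This avoids the auxiliary vertices and the matrix inverse of [7].

### 3.1 The cut.

Extend $s$ to all real matrices by $s(X)=\inf_C F(X,C)$, allowing the value $-\infty$. For real $\gamma$, the set $\{s\ge\gamma\}$ is defined by the linear inequalities $F(\cdot,C)\ge\gamma$. It is therefore closed and convex.

Let $X$ be a partition with $s(X)\ge\gamma$, and let $\sigma(i)$ be the cluster of entity $i$. For $m\ne\sigma(i)$, put $D_{im}=E_{im}-E_{i\sigma(i)}$ and

$$\theta_{im}=\max\{t:\ 0\le t\le N_{\sigma(i)}(X),\ \ s(X+tD_{im})\ge\gamma\}.$$

These are the step lengths of [7, (25)]. When they are all positive, define

$$h(Y)=\sum_i\sum_{m\ne\sigma(i)}\frac{y_{im}}{\theta_{im}}.$$

On $P$, this is the cut function of [7, §3.2.2]. The additional terms there cancel because each row sums to 1.

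### 3.2 The algorithm.

**Initialization** Set $Q=P$ and $\gamma=+\infty$, and choose a partition $X$.

**Iteration**

1. While some adjacent partition in $Q$ has smaller error, replace $X$ by such a partition. Then, if $s(X)<\gamma$, set $X^*=X$ and $\gamma=s(X)$.
2. Form $h$ from $X$ and $\gamma$. If the linear program $\max_{Y\in Q}h(Y)$ has value at most 1, stop.
3. Replace $Q$ by $Q\cap\{h\ge1\}$. If $Q$ contains no partition, stop. Otherwise choose a partition $X\in Q$ and return to step 1.

In [7], the partition in step 3 is found by rounding the solution of the linear program and, if necessary, by breadth-first search. Any complete search will do. We omit the heuristic stopping rules used in the experiments of [7].

### 3.3 Finite convergence.

The convex combination in the next proof is Tuy's argument, and the final count is that of [7].

**Theorem 2** *For arbitrary entities, the algorithm is well defined and stops after finitely many steps. At termination, $X^*$ is a global minimum of (2), and hence of MSSC.*

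**Proof:** We show by induction that

$$s\ge\gamma\quad\text{on }P\setminus Q. \tag{8}$$

This holds initially, and lowering $\gamma$ preserves it.

After step 1, every $X+D_{im}$ has error at least $\gamma$. For a partition in $Q$ this follows from step 1, and for a partition outside $Q$ it follows from (8). If $X+D_{im}$ is not a partition, then entity $i$ is alone in its cluster of $X$. Given any $C$, moving $\mathbf c_{\sigma(i)}$ to $\mathbf a_i$ then gives a list $C'$ with

$$F(X+D_{im},C)\ge F(X,C')\ge s(X)\ge\gamma.$$

Thus every $\theta_{im}\ge1$, and $h$ is defined.

Each $Y\in P$ can be written, with sums over the pairs $(i,m)$ such that $m\ne\sigma(i)$, as

$$Y=X+\sum y_{im}D_{im}=(1-h(Y))\,X+\sum\frac{y_{im}}{\theta_{im}}\,(X+\theta_{im}D_{im}).$$

If $h(Y)\le1$, this is a convex combination of points of $\{s\ge\gamma\}$, so $s(Y)\ge\gamma$. Hence step 3 preserves (8), and at either stop every partition has error at least $\gamma=s(X^*)$. By Propositions 1 and 2, so does every point of $P$.

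There are finitely many partitions. Step 1 ends because it strictly decreases $s$. Step 3 removes the current partition from $Q$, because $h(X)=0$. So the algorithm stops. ∎

## 4 Examples

Both examples have $d=1$, $k=3$ and four different points, so they meet the standing assumption of [7].

1. *Repeated points.* Take the entities $0,0,10,11,12$. Give each of the first two the row $(\tfrac12,\tfrac12,0)$, and each of the others the row $(0,0,1)$. This matrix lies in $P$, with centroids $0,0,11$ and error 2. It is fractional, and it is a local minimum by Theorem 1(a).

   This can also be checked directly. For every nearby matrix in $P$, the third centroid $c$ is still the nearest one to $10$, $11$ and $12$. The error is therefore at least $(10-c)^2+(11-c)^2+(12-c)^2\ge2$.

   So the hypothesis of Theorem 1(b) cannot be dropped. The argument of [7, Corollary 1] excludes equal centroids by merging two clusters, but a merger is not a small perturbation.

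2. *No column constraints.* Delete one of the two zeros, and drop the constraints $N_j\ge1$. The same check shows that splitting the remaining zero between the first two clusters gives a local minimum. These constraints are therefore needed for the integrality of local minima, even when the entities are distinct.

## 5 Conclusion

The concavity of the relaxation and the description of its local minima both follow from identity (4) and the linearity of $F$ and of (1) in the assignment. Rounding handles the column constraints. The condition of Peng and Xia describes all local minima when the entities are distinct, and all strict local minima in general. Any other local minimum has two clusters that consist entirely of copies of one repeated point. Such minima do not affect the finite convergence of the cutting algorithm.
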